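# Distributed Global Optimization: Sampled Proxies and the Randomized Bit Complexity on Every Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents in a network can globally minimize the average of their nonconvex objectives by exchanging polynomial proxies. This article determines when so much communication is unavoidable. We consider $N$ agents, any fixed dimension $d$, any connected graph, and arbitrary randomized interactive algorithms. For analytic objectives and accuracy $\epsilon\le N^{-1-\gamma}$, with $\gamma>0$ fixed, we prove that $\Theta(N\log^{d+1}(1/\epsilon))$ bits are necessary and sufficient. Exchanging full proxies is then optimal on every network. For objectives of Hölder smoothness $s$, it can be suboptimal by a power of $N$. The complexity is $\Phi\,\epsilon^{-d/s}+N\log(1/\epsilon)$, where $\Phi$ is an explicit packing parameter of the graph. This characterization holds up to a polylogarithmic factor in $N$ on every graph, and up to constants on stars, complete graphs, and grids, apart from one critical value of $d/s$ for each family. The upper bound comes from a multivariate gradient-free algorithm that combines multilevel Chebyshev proxies, sampled averaging, and a tournament.

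## I. Introduction

Most distributed methods for nonconvex problems guarantee only stationarity. He, He, Chen, and Guan [1] obtained global guarantees for univariate objectives by changing the content of the messages. In their algorithm CPCA, each agent replaces its objective by a Chebyshev proxy, the network averages the coefficients, and each agent minimizes the resulting polynomial.

The agents thus learn an entire function, although they want only one point. We study whether this expense is inherent in the problem.

### A. Related Work

*Proxy-based Optimization:* CPCA communicates $O(m\log(m/\epsilon))$ real numbers per link, where $m$ is the degree of the proxies. No lower bound is given in [1], and the multivariate case is left open. By the entropy estimates of Kolmogorov and Tikhomirov [2], describing one function to accuracy $\epsilon$ takes $\Theta(\epsilon^{-d/s})$ bits in a Hölder class and $\Theta(\log^{d+1}(1/\epsilon))$ bits in an analytic class.

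*Bit Complexity of Optimization:* Tsitsiklis and Luo [3] initiated the subject for convex objectives; see also [4]. The closest work is that of Alistarh and Korhonen [5]. With our normalization and fixed $d$, their randomized lower bounds have order $N\log(1/(N\epsilon))$ for quadratics and $N^{1-d}\epsilon^{-d}$ for nonconvex Lipschitz objectives. The latter follows from set disjointness.

*Information Complexity:* We use the direct-sum arguments of [6], [7]. Our Hölder lower bound adapts the switched distributions of Braverman et al. [8] to a gap-majority problem of the kind studied by Woodruff and Zhang [9]. Summing lower bounds over the cuts of a network follows [10]. Our analytic lower bound draws on the relation between discrepancy and information [11], and on the fact that low-dimensional geometric predicates can have very small discrepancy [12]. We prove the versions that we need.

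*Algorithmic Tools:* The upper bound builds on multilevel Monte Carlo methods [13], noisy tournaments [14], and ball growing [15].

### B. Motivations

Entropy alone does not settle the question, for two reasons. First, randomization and interaction can save precision. Two agents can compare $b$-bit numbers with $O(\log b)$ bits, so they might compare local minima without exchanging all their digits. Second, independent errors cancel in an average, so a large network might need only a rough description of each objective.

We show that the first saving is impossible for analytic objectives at high accuracy. The second is substantial for finitely smooth objectives, and its size depends on the geometry of the network.

### C. Contributions

- We prove that minimizing an average of polynomials of coordinate degree $m$ to high accuracy requires $\Omega(Nm^d\log(1/\epsilon))$ bits. Up to a constant, this is the cost of transmitting every relevant digit of every coefficient. It yields the exact order of the randomized complexity for analytic objectives.
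- We identify the graph parameter that governs the Hölder case. The upper and lower bounds differ by a factor that is polylogarithmic in $N$ and independent of $\epsilon$.
- We give the Sampled-Proxy-and-Tournament Algorithm (SPTA), which attains the upper bound in every fixed dimension. On a star with $d>2s$, its total cost, apart from announcing the answer, does not depend on $N$.

To our knowledge, these are the first matching randomized bounds for global nonconvex optimization over general networks.

### D. Organization and Notations

Section II states the model, and Section III develops SPTA. Section IV contains the main theorems. Section V treats standard networks and limitations, and Section VI concludes. The longer proofs are in the Appendix.

*Notations:* Logarithms have base two, and $\lambda=\log(2N)$. We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Constants may depend on the fixed parameters $d,s,\rho,\gamma,q$, but never on $N$, the graph, $m$, or $\epsilon$. Throughout, $\epsilon$ is below a sufficiently small constant.

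## II. Problem Description and Preliminaries

### A. Problem Description

Let $G=(V,E)$ be a connected undirected graph with $N\ge2$ agents. Agent $i$ holds $f_i$, and the problem is
$$
f^*=\min_{x\in[-1,1]^d}f(x),\qquad f=\frac1N\sum_{i\in V}f_i. \tag{1}
$$

**Assumption 1.** All local objectives belong to one known class $\mathcal F$ among the following.

- $\mathcal H_s$, for $s>0$: the derivatives through order $\lceil s\rceil-1$ are bounded by one, and those of that order are Hölder continuous with exponent $s+1-\lceil s\rceil$ and constant one. We put $\alpha=d/s$.
- $\mathcal A_\rho$, for $\rho>1$: the function extends holomorphically, with modulus at most one, to the product of $d$ open Bernstein ellipses with parameter $\rho$.
- $\mathcal P_m$: the function is a polynomial of degree at most $m$ in each coordinate, bounded by one on the cube.

**Assumption 2.** The agents know $G$ and share a random seed $\omega$, which contains all their randomness. Each link carries an ordinary terminating two-party conversation: the seed and the previous bits on that link determine who sends next or that the conversation is over. An agent that reads from a link waits until the bit arrives. Its actions are arbitrary measurable functions of its objective, the seed, and its history.

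Thus silence and timing carry no information. Rounds and local computation are unrestricted.

An algorithm solves (1) if, for every input, each agent outputs with probability at least $2/3$ a point $\hat x$ satisfying $f(\hat x)\le f^*+\epsilon$. Its cost is the expected number of bits sent over all links, maximized over inputs. Let $R(G,\mathcal F,\epsilon)$ be the infimum of this cost.

For integers $t\ge2$ and $r\ge1$, a *$(t,\mu,r)$-packing* consists of $t$ sets of agents, each of size at least $\mu N>0$, at pairwise graph distance at least $r$. Define
$$
\Phi=\Phi_\alpha(G)=\max_{(t,\mu,r)\text{-packings}} r\,t\,(\mu\sqrt t)^{\alpha}. \tag{2}
$$
Splitting $V$ into two nearly equal parts gives $\Phi\gtrsim1$. The neighborhoods of radius $\lceil r/2\rceil-1$ of the sets in a packing are disjoint, and each contains at least $r/2$ agents. Hence
$$
rt\le2N,\qquad 1\lesssim\Phi\le2N. \tag{3}
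$$

### B. Preliminaries

*Transcripts.* For $U\subset V$, let $\Pi_U$ be the list of conversations on the links leaving $U$. These conversations are prefix-free, so $H(\Pi_U\mid\omega)$ is at most their expected total length.

We use the standard *rectangle property*. Fix the seed and a partition $U_0,\dots,U_t$ of $V$. The inputs producing given values of $\Pi_{U_1},\dots,\Pi_{U_t}$ form a Cartesian product over the parts. Moreover, everything seen or output on one side of a cut is determined by the inputs on that side and the transcript of the cut.

*Information.* Write $\mathrm{Hel}(P,Q)=\|\sqrt P-\sqrt Q\|_2$. Total variation satisfies $\mathrm{TV}\le\mathrm{Hel}$. If a bit $Z$ takes each value with probability at least $1/3$, and $\Gamma$ has conditional laws $Q_0,Q_1$, then
$$
\mathrm{Hel}^2(Q_0,Q_1)\lesssim I(Z;\Gamma). \tag{4}
$$
This holds because relative entropy dominates $\mathrm{Hel}^2$. Also, if $A$ and $C$ are independent given $D$, then
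$$
I(A;B\mid D)\le I(A;B\mid C,D). \tag{5}
$$

*Bumps.* Rescaling a smooth bump gives the following. For $0<u\le u_0$, there are $n\asymp u^{-\alpha}$ functions $\varphi_k\ge0$, with maximum one and disjoint supports, such that
$$
u\sum_{k=1}^n z_k\varphi_k\in\mathcal H_s\quad\text{whenever }|z_k|\le1. \tag{6}
$$
We choose the constant $u_0$ so that $n\ge40$.

## III. SPTA: Design and Analysis

In this section $\mathcal F=\mathcal H_s$. A root agent runs a tournament among subcubes, using proxies that need to be accurate only along the way to a minimizer.

### A. Construction of Multilevel Chebyshev Proxies

At level $l\ge0$, partition the domain into $2^{ld}$ congruent dyadic cubes. Let $P_l$ be tensor Chebyshev interpolation of coordinate degree $\lceil s\rceil$ on each cube. Interpolation of fixed degree is bounded and reproduces the Taylor polynomial. Therefore
$$
\mathbf{G_1}:\quad \|f_i-P_lf_i\|_\infty\le C_02^{-ls}.
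$$
Set $P_{-1}=0$. The *detail* of $f_i$ on a cube of level $l$ is the restriction of $P_lf_i-P_{l-1}f_i$ to that cube. It has $J=(\lceil s\rceil+1)^d$ local Chebyshev coefficients. Each is linear in $f_i$, is computed from $O(1)$ function values, and has magnitude at most $C_12^{-ls}$.

### B. Sampling-based Information Dissemination

Suppose that every agent $v$ holds $z_v\in[-1,1]$. A *$\delta$-averager* gives the root an estimate $\hat z$ with
$$
\mathbf{G_2}:\quad \Pr\Big(\Big|\hat z-\frac1N\sum_vz_v\Big|\le\delta\Big)\ge\frac34.
$$
We require the participants and the transmission schedule to depend only on the seed. The links that carry bits must connect the participants to the root. If the expected cost is $A(\delta)$, the root can therefore send a $b$-bit instruction to all participants at expected cost at most $bA(\delta)$.

A family of averagers with a common root has *profile* $(M,\eta,\delta_0)$, where $\eta,\delta_0\in(0,1]$, if
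$$
A(\delta)\le M\delta^{-\alpha}\min\{\delta/\delta_0,\ \delta_0/\delta\}^{\eta},\qquad0<\delta\le1. \tag{7}
$$

**Theorem 1.** *Every connected graph has averagers with a profile satisfying*
$$
M\lesssim\Phi\lambda^{4+\alpha/2},\qquad \eta=\min\{1,\alpha/2\}/\lambda,\qquad \delta_0=1.
$$

*Proof:* See Appendix A. ∎

### C. Global Optimization via a Tournament

Fix a profile. Let $l_0$ be the least positive integer with $\epsilon2^{l_0s}\ge\delta_0$. Let $L$ be the least integer with $L\ge l_0$ and $C_02^{-Ls}\le\epsilon/4$. Then $\epsilon2^{Ls}\lesssim1$.

Let $\mathcal X$ consist of the centers of the cubes of a level $L'\ge L$. We choose $L'=O(\log(1/\epsilon))$ so that $\min_{\mathcal X}f\le f^*+\epsilon/4$. The remaining goal is to find $\hat x$ with
$$
\mathbf{G_3}:\quad P_Lf(\hat x)\le\min_{\mathcal X}P_Lf+\epsilon/4.
$$

Initially, every cube of level $l_0$ is a *candidate*. After round $j$, exactly one candidate survives in each cube of level $l_0-j$. For round $j$ and level $0\le l\le L$, put
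$$
k=j+|l-l_0|,\qquad \delta_{j,l}=c\,\epsilon2^{ls}k^{-3}, \tag{8}
$$
where $c$ is a sufficiently small constant. In particular, $\delta_{j,l}\le1$.

### D. Description of SPTA

**Algorithm 1 (SPTA).** For $j=1,\dots,l_0$:

1. The root lists all cubes of level at most $L$ that contain, or are contained in, a candidate.
2. For each listed cube of level $l$, it estimates every detail coefficient of $f$. The local coefficients are normalized by $C_12^{-ls}$. The root takes the median of $O(k)$ fresh runs of the $\delta_{j,l}$-averager, so that the failure probability is at most $2^{-(d+1)k}/(12J)$.
3. It sums the estimated details. The score of a candidate is the minimum of this sum over its points in $\mathcal X$.
4. In each cube of level $l_0-j$, it retains the candidate with the least score.

Finally, the root broadcasts the point attaining the last winning score.

The participants of a run need to know only the position of one candidate inside a prescribed cube of level $l_0-j+1$. This instruction takes $d(j-1)$ bits. The number of runs at each level does not depend on the objectives, so the schedule complies with Assumption 2.

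## IV. Performance Analysis

### A. Accuracy

**Theorem 2.** *With probability at least $2/3$, SPTA gives all agents the same $\epsilon$-optimal point.*

*Proof:* Let $x^\circ$ minimize $P_Lf$ on $\mathcal X$. In round $j$, consider only the $2^d$ candidates inside the cube of level $l_0-j$ that contains $x^\circ$. Their scores involve at most $2^{dk}$ cubes of level $l$.

At most $2k$ pairs $(j,l)$ have a given value of $k$. Since all runs are fresh, the probability that any of these estimates fails is at most $\frac1{12}\sum_k2k2^{-k}=\frac13$.

Suppose that none fails. On these candidates, the estimated proxy in round $j$ has error at most
$$
\epsilon_j=JC_1c\,\epsilon\sum_l(j+|l-l_0|)^{-3}.
$$
For small $c$, we have $\sum_j\epsilon_j\le\epsilon/8$. At the point attaining the winning score, $P_Lf$ exceeds its minimum over the grid points of these candidates by at most $2\epsilon_j$. Induction on $j$ gives $\mathbf{G_3}$. Hence $f(\hat x)\le\min_{\mathcal X}f+3\epsilon/4\le f^*+\epsilon$. ∎

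### B. Complexity

**Lemma 1.** *With profile $(M,\eta,\delta_0)$, SPTA has cost $O\big(M\eta^{-4-3\alpha}\epsilon^{-\alpha}+N\log(1/\epsilon)\big)$.*

*Proof:* Put $i=|l-l_0|$. Round $j$ lists at most $2^{ld-d(j-1-i)_+}$ cubes of level $l$. Including repetitions and instructions, each costs $O(k^2A(\delta_{j,l}))$.

The choice of $l_0$ gives
$$
\min\{\delta_{j,l}/\delta_0,\ \delta_0/\delta_{j,l}\}\lesssim k^32^{-si}.
$$
Indeed, use the second ratio if $l\ge l_0$, and the first if $l<l_0$ and $l_0>1$. In the remaining case $i=1$, and the bound is trivial.

Since $s\alpha=d$, the tournament costs at most a constant times
$$
M\epsilon^{-\alpha}\sum_{j,l}k^{2+3\alpha+3\eta}\,2^{-\eta si-d(j-1-i)_+}.
$$
We have $k\le1+2i+(j-1-i)_+$. Thus, for a constant $c'>0$, the sum is
$$
O\Big(\sum_kk^{3+3\alpha}2^{-c'\eta k}\Big)=O(\eta^{-4-3\alpha}).
$$
The final broadcast along a spanning tree costs $O(N\log(1/\epsilon))$. ∎

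We can now state the two main results.

**Theorem 3 (finite smoothness).** *For every connected graph,*
$$
\Phi\,\epsilon^{-d/s}+N\log\frac1\epsilon
\ \lesssim\ R(G,\mathcal H_s,\epsilon)\ \lesssim\
\lambda^{8+4\alpha}\,\Phi\,\epsilon^{-d/s}+N\log\frac1\epsilon .
$$

*Proof:* Theorems 1 and 2 and Lemma 1 give the upper bound. For the lower bound, see Appendix B. ∎

The lower bound explains definition (2). When $t$ groups of relative size $\mu$ hold random bumps of height $u$, the average fluctuates by about $u\mu\sqrt t$. Matching this to $\epsilon$ leaves room for $(\mu\sqrt t/\epsilon)^\alpha$ bumps. A typical group must then exchange a constant number of bits per bump over a distance of order $r$.

**Theorem 4 (polynomial and analytic objectives).** *There is a constant $C_2=C_2(d)$ such that, if $m\ge40$ and $N\epsilon\le m^{-C_2}$, every connected graph satisfies*
$$
Nm^d\log\frac1{N\epsilon}\ \lesssim\ R(G,\mathcal P_m,\epsilon)\ \lesssim\ Nm^d\log\frac N\epsilon. \tag{9}
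$$
*For every fixed $\gamma>0$, if $\epsilon\le N^{-1-\gamma}$, every connected graph satisfies*
$$
R(G,\mathcal A_\rho,\epsilon)\asymp N\log^{d+1}(1/\epsilon). \tag{10}
$$

*Proof:* See Appendix C. ∎

The upper bounds in Theorem 4 simply sum rounded Chebyshev coefficients along a spanning tree. Thus the principle of [1] is optimal for these classes, even against algorithms with shared randomness and unlimited interaction.

## V. Further Discussions and Applications

### A. Sharp Rates on Standard Networks

The $q$-dimensional grid has vertex set $\{1,\dots,D\}^q$. We let $q=\infty$ denote any graph in which one agent is adjacent to all others, such as a star or a complete graph.

**Theorem 5.** *For these graphs, if $\alpha\ne2-2/q$, then*
$$
R(G,\mathcal H_s,\epsilon)\asymp\max\{N^{1/q},N^{1-\alpha/2}\}\,\epsilon^{-\alpha}+N\log(1/\epsilon).
$$

*Proof:* See Appendix D. ∎

**Table I. Total bits, with the additive term $N\log(1/\epsilon)$ omitted**

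| Class | Network | One full proxy per agent | Optimal order |
|---|---|---|---|
| $\mathcal A_\rho$, $\epsilon\le N^{-1-\gamma}$ | any | $N\log^{d+1}(1/\epsilon)$ | $N\log^{d+1}(1/\epsilon)$ |
| $\mathcal H_s$ | path | $N\epsilon^{-d/s}$ | $N\epsilon^{-d/s}$ |
| $\mathcal H_s$, $d<2s$ | star or complete | $N\epsilon^{-d/s}$ | $N^{1-d/(2s)}\epsilon^{-d/s}$ |
| $\mathcal H_s$, $d>2s$ | star or complete | $N\epsilon^{-d/s}$ | $\epsilon^{-d/s}$ |

For the univariate Lipschitz problem of [1], the complexity is therefore $\Theta(N/\epsilon)$ on a path and $\Theta(\sqrt N/\epsilon+N\log(1/\epsilon))$ on a complete graph.

### B. Limitations

The polylogarithmic gap in Theorem 3 remains for general graphs and at the critical exponents of Theorem 5.

We have not determined the largest range of $N$ for which (10) holds. Some restriction is necessary. On a star with $N\ge\epsilon^{-3}$, estimating each coefficient by sampling reduces the total cost to $O(N\log(1/\epsilon))$.

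SPTA uses knowledge of the graph and of the smoothness class. Each agent needs $O(\epsilon^{-d/s})$ function values. The search at the root is polynomial in $1/\epsilon$ only for fixed $d$.

## VI. Conclusion

We characterized the randomized bit complexity of distributed global optimization in fixed dimension. At high accuracy, analytic objectives require as many bits as full proxies on every network. For Hölder objectives, sampling can save a power of $N$, and a packing parameter determines the saving up to polylogarithmic factors. Closing that gap and allowing noisy evaluations remain open.

## Appendix

### A. Proof of Theorem 1

If $\delta<N^{-4/\alpha}$, round the inputs to multiples of $\delta$ and sum them along a spanning tree. This costs $O(N\log(2N/\delta))=O(\delta^{-\alpha/2})$, which satisfies (7).

Otherwise $\delta^\eta\ge1/4$. It therefore suffices to achieve cost $O(\Phi\delta^{-\alpha}\lambda^{4+\alpha/2})$ with a root that does not depend on $\delta$.

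*Step 1: Separated clusters.* Fix $U\subset V$ and an integer $r\ge1$. Choose $v\in U$, and let $n_j$ count the points of $U$ within distance $j(r-1)$ of $v$. Some $j\le\log N$ satisfies $n_{j+1}\le2n_j$. Make the inner $n_j$ points a cluster, delete all $n_{j+1}$ points, and repeat.

The resulting clusters cover at least half of $U$. Their pairwise distances are at least $r$, and each lies in a ball of radius $(r-1)\lambda$. Order them as $\mathcal C_1,\mathcal C_2,\dots$ by decreasing size. For every integer $K\ge2$,
$$
\frac1N\sum_{i\ge K}|\mathcal C_i|\le\sqrt K\Big(\frac{\Phi}{rK}\Big)^{1/\alpha}. \tag{11}
$$
To see this, distribute the clusters cyclically among $K$ groups. Each group has at least $\sum_{j\ge1}|\mathcal C_{jK}|\ge K^{-1}\sum_{i\ge K}|\mathcal C_i|$ agents. If this number is positive, the groups form a packing, and (2) gives (11).

*Step 2: The root.* Apply Step 1 with $U=V$, $r=\lceil8^\alpha\Phi\rceil$, and $K=2$. By (11), the largest cluster $\mathcal C$ has at least $N/4$ agents. Take the center of its ball as the root. Put
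$$
\delta'=c_1\delta/\sqrt\lambda,\qquad B=\Phi(\delta')^{-\alpha},\qquad I=\lceil\log B\rceil,
$$
where $c_1\le1/4$ is a small constant. Then $B\ge1$, and (3) gives $I\lesssim\lambda+\log(1/c_1)$.

Let $U_\infty$ consist of the agents at distance at least $B$ from $\mathcal C$. We have $|U_\infty|\le\delta'N$, since otherwise the pair $\mathcal C,U_\infty$ would contradict (2). All other agents are within distance $O(B\lambda)$ of the root.

*Step 3: Covers.* For $0\le i\le I$, put $K_i=2^{I+1-i}$ and $r=2^i$. The right side of (11) is then at most $\delta'\sqrt{K_i}$.

Start with $U=V$. While $|U|>4\delta'\sqrt{K_i}N$, apply Step 1 and remove only the $K_i-1$ largest clusters from $U$. Each repetition removes at least a quarter of $U$. Thus $O(K_i\lambda)$ balls of radius $(2^i-1)\lambda$ cover all agents outside a set $U_i$ with
$$
|U_i|\le4\delta'\sqrt{K_i}\,N.
$$

*Step 4: The estimate.* Form a set $S$ by sampling agents independently. Use probability zero on $U_\infty$, and elsewhere use
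$$
p_v=\min\big(\{1\}\cup\{K_i/|U_i|:0\le i\le I,\ v\in U_i\}\big)\ge1/N.
$$
The estimate $N^{-1}\sum_{v\in S}z_v/p_v$ has bias at most $\delta'$. Its variance is at most
$$
\frac1{N^2}\sum_{v\notin U_\infty}\Big(\frac1{p_v}-1\Big)\le\sum_{i=0}^I\frac{|U_i|^2}{N^2K_i}\le16(I+1)(\delta')^2.
$$
Rounding each $z_v/p_v$ to a multiple of $\delta'$ adds error at most $\delta'$. For small $c_1$, Chebyshev's inequality gives $\mathbf{G_2}$. Every partial sum takes $O(\lambda)$ bits.

*Step 5: Routing.* At scale $i$, add to the cover one ball for each point of $S\cap U_i$, and discard the balls that miss $S$. Since $\mathbb E|S\cap U_i|\le K_i$, the expected number of balls is $O(K_i\lambda)$. At scale zero, the centers are exactly the points of $S$.

For $i<I$, connect each center to the center of an intersecting ball at scale $i+1$. This takes $O(2^i\lambda)$ links. Connect each center at scale $I$ to the root with $O(B\lambda)$ links.

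The resulting subgraph connects $S$ to the root and has $O(B\lambda^3)$ links in expectation. Summing along a spanning tree of it costs $O(B\lambda^4)=O(\Phi\delta^{-\alpha}\lambda^{4+\alpha/2})$. ∎

### B. Proof of Theorem 3

For $x\in\{0,1\}^t$, let $|x|$ be its number of ones, and let $x^{\oplus j}$ be $x$ with bit $j$ flipped. The set $\{x:|x|=h\}$ is called *slice $h$*.

**Lemma 2.** *Let $t=1$ or $t\ge10^4$, and put $h=\lceil t/2\rceil$ and $g=\lceil\sqrt t/100\rceil$. Let the probability laws $P_x$ have densities $\prod_jq_j(x_j,\cdot)$ with respect to a common measure. Suppose that an event $\mathcal E$ has average probability at most $1/10$ on slice $h$ and at least $2/3$ on slice $h-g$. Then, for $x$ uniform on slice $h$,*
$$
\mathbb E_x\sum_j\mathrm{TV}(P_x,P_{x^{\oplus j}})\ge t/60.
$$

*Proof:* The case $t=1$ is immediate. Let $t\ge10^4$, and suppose that the conclusion fails.

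Draw $X$ uniformly from the whole cube and then draw $\Gamma\sim P_X$. Given $\Gamma$, the bits of $X$ are independent. Call $j$ *balanced* if $\Pr(X_j=1\mid\Gamma)\in[1/3,2/3]$. Otherwise the likelihood ratio of $P_{x^{\oplus j}}$ to $P_x$ lies outside $[1/2,2]$. This has $P_x$-probability at most $3\,\mathrm{TV}(P_x,P_{x^{\oplus j}})$.

Let $\mathcal G$ be the event that $\mathcal E$ fails and at least $t/2$ indices are balanced. Markov's inequality gives $\Pr(\mathcal G\mid |X|=h)\ge4/5$.

For $\Gamma\in\mathcal G$, the conditional variance $v$ of $|X|$ is at least $t/9$. Its conditional characteristic function has modulus at most $e^{-2v\theta^2/\pi^2}$ on $[-\pi,\pi]$. By Fourier inversion, the conditional probabilities of $|X|=h$ and $|X|=h-g$ differ by at most
$$
\frac1{2\pi}\int_{\mathbb R}g|\theta|e^{-2v\theta^2/\pi^2}d\theta\le\frac gv\le\frac{9g}t.
$$
The value $h$ is a mode of $|X|$, and its probability is at least $1/(2\sqrt t)$. Therefore
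$$
\Pr(\mathcal G\mid|X|=h-g)\ge\frac45-\frac{18g}{\sqrt t}\ge0.44.
$$
This contradicts the assumption on $\mathcal E$. ∎

Now fix an algorithm of cost $R$.

*Step 1: The broadcast term.* Take $u=3\epsilon$ in (6). Give $\lceil N/2\rceil$ agents the function $-u\varphi_K$, with $K$ uniform, and give the other agents zero. Every $\epsilon$-optimal point identifies $K$.

By Fano's inequality, the links of each agent holding zero carry at least $\frac23\log n-1$ bits in expectation. Hence $R\gtrsim N\log(1/\epsilon)$.

*Step 2: The hard distribution.* Take a packing $S_1,\dots,S_T$ attaining $\Phi$, with separation $r$. Trim the sets to a common size $\mu N$. Put $t=\lfloor T/2\rfloor$ if this is at least $10^4$, and $t=1$ otherwise. In both cases $t\asymp T$.

Take $h,g$ from Lemma 2 and set $u=2\epsilon/(\mu g)$. If $u>u_0$, then $\Phi\epsilon^{-\alpha}\lesssim rT\le2N$, and Step 1 suffices. Otherwise use the $n\asymp(\mu\sqrt t/\epsilon)^\alpha$ bumps in (6). We must prove $R\gtrsim rtn$.

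Let $X$ be a binary $t\times n$ matrix with rows $X^j$ and columns $X_k$, and let $Z\in\{0,1\}^n$. Assign the objectives as follows.

- For $j\le t$, the agents in $S_j$ hold $u\sum_kX_k^j\varphi_k$.
- The agents in $S_{t+1},\dots,S_{2t}$ hold $-u(h/t)\sum_kZ_k\varphi_k$.
- All remaining agents hold zero.

Then
$$
f=\mu u\sum_k(|X_k|-hZ_k)\varphi_k. \tag{12}
$$

The *null distribution* has independent columns. For each $k$, draw $B_k$ uniformly from slice $h$, and draw an independent fair bit $Z_k$. If $Z_k=1$, set $X_k=B_k$. If $Z_k=0$, draw $X_k$ uniformly from $\{0,1\}^t$.

Under this distribution $f\ge0$. If column $k$ is replaced by one with $Z_k=1$ and $|X_k|=h-g$, then $f^*=-2\epsilon$, and every $\epsilon$-optimal point lies in the support of $\varphi_k$. Let $Y$ be the index of the support containing the output of a fixed agent in $S_{t+1}$, or zero if there is none.

For each $j\le t$, consider the neighborhoods of $S_j$ with radii $0,\dots,\lceil r/2\rceil-1$. Let $U_j$ be the one whose cut has the least expected traffic under the null distribution. Call this traffic $c_j$, and write $\Pi_j=\Pi_{U_j}$.

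The sets $U_j$ are disjoint and miss the other sets of the packing. A link belongs to at most two of the cuts considered. Thus
$$
\sum_{j\le t}c_j\le4R/r. \tag{13}
$$

*Step 3: Many bits must influence the transcript.* Fix $k$ and define
$$
W=(\omega,B_{\ne k},Z_{>k}),\qquad
\Gamma=(W,X_{<k},\Pi_1,\dots,\Pi_t,Y).
$$
Let $P_x^k$ be the law of $\Gamma$ when $(Z_k,X_k)=(1,x)$ and all other columns are null.

Given $(W,X_{<k})$, the variables $Z_{<k},X^1_{>k},\dots,X^t_{>k}$ are independent. The rectangle property therefore gives $P_x^k$ the product form of Lemma 2.

On slice $h-g$, the event $\{Y=k\}$ has probability at least $2/3$. Its average probability on slice $h$ is $\Pr(Y=k\mid Z_k=1)\le2\Pr(Y=k)$, computed under the null distribution. This exceeds $1/10$ for fewer than $20$ indices. Lemma 2 thus applies to at least $n/2$ indices. By Cauchy–Schwarz,
$$
\sum_k\sum_j\mathbb E_x\,\mathrm{Hel}^2(P^k_x,P^k_{x^{\oplus j}})\gtrsim nt. \tag{14}
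$$

*Step 4: Influence requires traffic.* Fix $j,k$ and $x$ in slice $h$, and put $\Gamma_j=(W,X^j_{<k},\Pi_j)$. Let $Q_{z,b}$ be its law when $X_k^j=z$ and $Z_k=b$. Here the other entries of column $k$ agree with $x$ if $b=1$ and are uniform if $b=0$. All other columns are null.

Given $(W,X^j_{<k})$, the inputs inside and outside $U_j$ are independent. The rectangle property has two consequences.

First, the conditional law of the outside inputs given $\Gamma_j$ does not depend on $z$. These inputs and $\Gamma_j$ determine $\Gamma$. Hence
$$
\mathrm{Hel}(P^k_x,P^k_{x^{\oplus j}})\le\mathrm{Hel}(Q_{0,1},Q_{1,1}).
$$
Second, the densities satisfy $Q_{0,0}Q_{1,1}=Q_{0,1}Q_{1,0}$, so $\mathrm{Hel}(Q_{0,0},Q_{1,1})=\mathrm{Hel}(Q_{0,1},Q_{1,0})$. Two applications of the triangle inequality now give
$$
\mathrm{Hel}(P^k_x,P^k_{x^{\oplus j}})\le\mathrm{Hel}(Q_{0,0},Q_{1,0})+2\,\mathrm{Hel}(Q_{x_j,0},Q_{x_j,1}). \tag{15}
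$$

All laws on the right occur under the null distribution. Given $Z_k=0$, the bit $X_k^j$ is fair. By (4), (5), and independence of the columns,
$$
\begin{aligned}
\mathrm{Hel}^2(Q_{0,0},Q_{1,0})
&\lesssim I(X_k^j;\Pi_j\mid X^j_{<k},Z_{\ge k},B,\omega)\\
&\le I(X_k^j;\Pi_j\mid X^j_{<k},Z,B,\omega).
\end{aligned}
$$
Given $B_k=x$, the event $X_k^j=x_j$ has probability $3/4$. On that event, $Z_k=1$ with probability $2/3$. In the same way,
$$
\begin{aligned}
\mathbb E_x\,\mathrm{Hel}^2(Q_{x_j,0},Q_{x_j,1})
&\lesssim I(Z_k;\Pi_j\mid X^j_{\le k},Z_{>k},B,\omega)\\
&\le I(Z_k;\Pi_j\mid X^j,Z_{>k},B,\omega).
\end{aligned}
$$
By the chain rule, each of the two final expressions sums over $k$ to at most $H(\Pi_j\mid\omega)\le c_j$. Together with (14) and (15), this gives $\sum_jc_j\gtrsim nt$. Inequality (13) yields $R\gtrsim rtn\asymp\Phi\epsilon^{-\alpha}$. ∎

### C. Proof of Theorem 4

The main lemma shows that two parties need many bits of information to distinguish a parabola from a small translate of it.

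Let $a$ be uniform on $[0,1]^2$, and let $\beta$ be independent and uniform on $[0,1]$. For $0\le\tau\le1$, let $\sigma_\tau$ be the law of $(a,a')$, where
$$
a+a'=(\beta,\beta^2-\tau).
$$

**Lemma 3.** *Let $0<\tau\le1$, and let $W$ be independent of $(a,a')$. Suppose that, for each value of $W$, a discrete variable $\Pi$ satisfies*
$$
\Pr(\Pi=\pi\mid a,a',W)=p_\pi(a)q_\pi(a'),\qquad a\in[0,1]^2,\ a'\in[-2,1]^2,
$$
*with factors in $[0,1]$. Suppose that a set $\mathcal E$ of transcripts has probability at least $9/10$ under $\sigma_0$ and at most $1/3$ under $\sigma_\tau$. Then, under $\sigma_0$,*
$$
\mathcal I:=I(a;\Pi\mid a',W)+I(a';\Pi\mid a,W)\ge\tfrac1{20}\log(1/\tau)-O(1).
$$

*Proof:* For each value of $W$, define under $\sigma_0$
$$
\bar p_\pi(a')=\mathbb E[p_\pi(a)\mid a'],\qquad \bar q_\pi(a)=\mathbb E[q_\pi(a')\mid a].
$$
Outside the support, use arbitrary conditional laws. Then $\sum_\pi p_\pi\bar q_\pi=\sum_\pi\bar p_\pi q_\pi=1$ everywhere.

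The two terms of $\mathcal I$ are the expectations of $\log(p_\Pi/\bar p_\Pi)$ and $\log(q_\Pi/\bar q_\Pi)$. Each negative part has expectation at most one, since each reciprocal ratio has expectation at most one. Put $K=2^{10(\mathcal I+2)}$. By Markov's inequality, with $\sigma_0$-probability at least $9/10$,
$$
p_\Pi\le K\bar p_\Pi\quad\text{and}\quad q_\Pi\le K\bar q_\Pi. \tag{16}
$$

Define vectors indexed by $\pi\in\mathcal E$ and integers $i,l\ge0$:
$$
\begin{aligned}
u_{\pi,i,l}(a)&=2^{(i-l)/2}p_\pi\,\mathbf 1\{2^{-i-1}<p_\pi\le2^{-i},\ 2^{-l}\le2K\bar q_\pi\},\\
v_{\pi,i,l}(a')&=2^{(l-i)/2}q_\pi\,\mathbf 1\{2^{-l-1}<q_\pi\le2^{-l},\ 2^{-i}\le2K\bar p_\pi\}.
\end{aligned}
$$
Summing the geometric series in $l$ gives $\|u(a)\|^2\le4K\sum_\pi p_\pi\bar q_\pi=4K$. Similarly, $\|v(a')\|^2\le4K$.

The inner product $\langle u(a),v(a')\rangle$ is a partial sum of $\sum_{\pi\in\mathcal E}p_\pi q_\pi$. It includes every term satisfying (16). Averaging also over $W$, we obtain
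$$
\mathbb E_{\sigma_0}\langle u,v\rangle-\mathbb E_{\sigma_\tau}\langle u,v\rangle\ge\tfrac45-\tfrac13. \tag{17}
$$

Extend $u$ and $v$ by zero to $\mathbb R^2$. For fixed $W$, the difference in (17) equals
$$
\int\Big\langle u(a),\int_0^1\big[v((\beta,\beta^2)-a)-v((\beta,\beta^2-\tau)-a)\big]d\beta\Big\rangle da.
$$
Up to reflection, the inner integral is a convolution. Its Fourier multiplier has modulus
$$
\Big|\int_0^1e^{\mathrm i(\xi_1\beta+\xi_2\beta^2)}d\beta\Big|\,|1-e^{-\mathrm i\tau\xi_2}|
\lesssim|\xi_2|^{-1/2}\min\{1,\tau|\xi_2|\}\le\sqrt\tau.
$$
Here we used van der Corput's estimate [16, Ch. VIII]: if a smooth real phase satisfies $|\phi''|\ge\theta>0$ on an interval, then $|\int e^{\mathrm i\phi}|\le8\theta^{-1/2}$.

By Plancherel's theorem, the difference is $O(\sqrt\tau\,\|u\|_{L^2}\|v\|_{L^2})=O(K\sqrt\tau)$. Comparison with (17) gives $K\gtrsim\tau^{-1/2}$, which proves the lemma. ∎

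*Step 1: Embedding many parabolas.* Put $\nu=\lfloor m/2\rfloor$, and let $T_\nu$ be the Chebyshev polynomial of degree $\nu$. Let $z_1,\dots,z_n$ be the tensor grid of its zeros, so that $n=\nu^d\ge20$.

For data $b\in\mathbb R^n$, write $b(x)$ for the interpolant of coordinate degree less than $\nu$. Each of its Chebyshev coefficients has magnitude at most $2^d\|b\|_\infty$. Hence $|b(x)|\le\Lambda\|b\|_\infty$ on the cube, where $\Lambda=(2\nu)^d$. Set
$$
t=\lfloor N/2\rfloor,\quad \kappa=\frac1{d+6},\quad \tau=(N\epsilon)^{1/4},\quad \zeta=\frac{\tau}{96d\nu^2\Lambda^3}.
$$
For sufficiently large $C_2$,
$$
N\epsilon/\kappa\le\zeta^2\tau/4. \tag{18}
$$

Agent $j\le t$ receives pairs $a^j_k=(b^j_k,c^j_k)\in[0,1]^2$ and holds
$$
f_j=\kappa\big(2\zeta T_\nu(x_1)b^j(x)+\zeta^2c^j(x)\big).
$$
All other agents receive the same pairs $a^0_k=(b^0_k,c^0_k)\in[-t-1,t+1]^2$ and hold
$$
\frac{\kappa}{N-t}\Big(\sum_{l=1}^dT_\nu(x_l)^2+2\zeta T_\nu(x_1)b^0(x)+\zeta^2c^0(x)\Big).
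$$
Since $\zeta\Lambda\le1$ and $t+1\le2(N-t)$, all these functions belong to $\mathcal P_m$.

Put $\beta=\sum_{j=0}^tb^j$ and $e(x)=\sum_{j=0}^tc^j(x)-\beta(x)^2$. Completing the square gives
$$
F:=Nf/\kappa=(T_\nu(x_1)+\zeta\beta(x))^2+\sum_{l\ge2}T_\nu(x_l)^2+\zeta^2e(x). \tag{19}
$$

In the *null distribution*, all $a^j_k$ with $j\ge1$ and all $\beta_k\in[0,1]$ are independent and uniform. The pairs $a^0_k$ are chosen so that $\sum_{j=0}^ta^j_k=(\beta_k,\beta_k^2)$. *Planting* at $k$ subtracts $\tau$ from $c^0_k$. After planting, $e(z_k)=-\tau$, and $e$ vanishes at all other nodes.

*Step 2: Every $\epsilon$-optimal point reveals the planted node.* On the cube, $|\beta|\le\Lambda$ and $|e|\le2\Lambda^2$. Markov's polynomial inequality, $\|p'\|_\infty\le(\deg p)^2\|p\|_\infty$ on $[-1,1]$, gives
$$
\|x-x'\|_\infty\le3\Lambda\zeta\quad\Longrightarrow\quad|e(x)-e(x')|\le24d\nu^2\Lambda^3\zeta=\tau/4. \tag{20}
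$$
Also, if $\cos\theta_0$ is a zero of $T_\nu$ and $|\theta-\theta_0|\le\pi/(2\nu)$, then
$$
|\cos\theta-\cos\theta_0|\le|\theta-\theta_0|\le|T_\nu(\cos\theta)|. \tag{21}
$$
These intervals of angles cover $[0,\pi]$, and on each of them $T_\nu(\cos\theta)$ runs between $-1$ and $1$.

Start at the planted node $z_k$ and vary its first coordinate within its interval. By the intermediate value theorem, we can make $T_\nu(x_1)=-\zeta\beta(x)$. All squares in (19) then vanish. By (21), we have moved by at most $\Lambda\zeta$. Thus (20) gives $\min F\le-3\zeta^2\tau/4$.

By (18), every $\epsilon$-optimal point $x$ satisfies $F(x)\le-\zeta^2\tau/2$. Equation (19) implies that $e(x)\le-\tau/2$ and that $|T_\nu(x_l)|\le3\Lambda\zeta$ for all $l$. By (20) and (21), $e$ is negative at the node nearest to $x$. That node must be $z_k$.

*Step 3: The direct sum.* Fix an algorithm of cost $R$ and an agent $j\le t$. Let $R_j$ be the expected traffic on its links under the null distribution. Let $Y$ index the node nearest to its output, and put $\Pi=(\Pi_{\{j\}},Y)$. Write
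$$
a_k=a_k^j,\qquad a'_k=\sum_{0\le i\le t,\ i\ne j}a_k^i.
$$
Let $\omega'$ consist of the seed and the data $a^i$ with $i\notin\{0,j\}$. Under the null distribution, the pairs $(a_k,a'_k)$ are independent, have law $\sigma_0$, and are independent of $\omega'$. Given $\omega'$, the vector $a'$ determines all objectives except $f_j$.

Put $W_k=(\omega',a_{<k},a'_{>k})$. Given $W_k$, the remaining variables $a_{>k}$ and $a'_{<k}$ are independent. The rectangle property therefore gives the factorization required by Lemma 3 for coordinate $k$.

For at least $n/2$ indices, the null probability of $Y=k$ is at most $1/10$. After planting at $k$, it is at least $2/3$ by Step 2. Lemma 3 applies to these indices with $\mathcal E=\{Y\ne k\}$.

On the other hand, (5) and the chain rule give
$$
\sum_kI(a_k;\Pi\mid a'_k,W_k)\le\sum_kI(a_k;\Pi\mid a_{<k},a',\omega')\le R_j+\log n.
$$
The chain rule in reverse order gives the same bound for $\sum_kI(a'_k;\Pi\mid a_k,W_k)$. Hence
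$$
2(R_j+\log n)\ge\frac n2\Big(\frac1{20}\log\frac1\tau-O(1)\Big).
$$
For large $C_2$, this yields $R_j\gtrsim m^d\log(1/(N\epsilon))$. The null distribution is the same for every $j$, so $\sum_{j\le t}R_j\le2R$. This proves the lower bound in (9).

*Step 4: Analytic objectives.* Bernstein's inequality states that a polynomial of degree $m$ bounded by one on $[-1,1]$ is bounded by $\rho^m$ on the Bernstein ellipse. Applying it in each coordinate gives $\rho^{-md}\mathcal P_m\subset\mathcal A_\rho$. Thus
$$
R(G,\mathcal A_\rho,\epsilon)\ge R(G,\mathcal P_m,\rho^{md}\epsilon).
$$
Put $\theta=\gamma/(1+\gamma)$, so that $N\epsilon\le\epsilon^\theta$. Choose the largest $m$ with $\rho^{md}\le\epsilon^{-\theta/2}$. Then $m\asymp\log(1/\epsilon)$, and $N\rho^{md}\epsilon\le\epsilon^{\theta/2}\le m^{-C_2}$ for small $\epsilon$. The lower bound in (10) follows from (9).

*Step 5: Upper bounds.* A function in $\mathcal P_m$ has $(m+1)^d$ Chebyshev coefficients, each of magnitude at most $2^d$. For a function in $\mathcal A_\rho$, the coefficient with index $(k_1,\dots,k_d)$ has magnitude at most $2^d\rho^{-k_1-\dots-k_d}$, by [17, Theorem 8.1] applied in each coordinate. Truncation at coordinate degree $m=O(\log(1/\epsilon))$ therefore has error at most $\epsilon/8$.

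In both cases, round the coefficients to multiples of $\epsilon/(8(m+1)^d)$ and sum them along a spanning tree. This costs $O(Nm^d\log(N/\epsilon))$ bits and gives the root a proxy within $\epsilon/4$ of $f$.

The root minimizes this proxy on a fixed grid fine enough to contain an $\epsilon/2$-optimal point of $f$. The Lipschitz constant of $f$ is $O(m^2)$, so a grid point takes $O(\log(1/\epsilon))$ bits. Broadcasting it completes the proof. ∎

### D. Proof of Theorem 5

The singletons form a packing, so $\Phi\ge N^{1-\alpha/2}$. In a grid, two opposite slabs of width $\lceil D/3\rceil$ give $\Phi\gtrsim N^{1/q}$. For $q=\infty$, this last bound follows from (3). Theorem 3 now gives the lower bound.

For the upper bound, consider an auxiliary rooted tree whose leaves are the agents and whose internal nodes are hosted by agents. Route each edge $e$ along a path of length $\ell_e$ in $G$. Let $\mu_e$ be the fraction of leaves below $e$.

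Sample $\lceil4/\delta^2\rceil$ agents uniformly with replacement. For each draw of agent $v$, generate an independent sign with mean $z_v$. By Chebyshev's inequality, the average sign satisfies $\mathbf{G_2}$.

An edge with $b_e$ draws below it transmits the number of positive signs, using $\lceil\log(1+b_e)\rceil$ bits. For fixed $0<\beta\le2$, this is $O(b_e^{\beta/2})$. Jensen's inequality gives
$$
A(\delta)\lesssim\delta^{-\beta}\sum_e\ell_e\mu_e^{\beta/2}. \tag{22}
$$

For $q=\infty$, use a star. The sum in (22) is then at most $N^{1-\beta/2}$.

For a grid, halve all sides recursively and host each box at one of its agents. Depth $j\le\lceil\log D\rceil$ has $O(2^{qj})$ edges, with $\ell_e\lesssim D2^{-j}$ and $\mu_e\lesssim2^{-qj}$. Put $\alpha_*=2-2/q$. The resulting geometric sum is $O(N^{1-\beta/2})$ if $\beta<\alpha_*$ and $O(N^{1/q})$ if $\beta>\alpha_*$.

If $\alpha<\alpha_*$, choose a constant $\eta\in(0,1]$ with $\alpha\pm\eta\in(0,\alpha_*)$. Applying (22) with both values $\beta=\alpha\pm\eta$ gives a profile with $M\lesssim N^{1-\alpha/2}$ and $\delta_0=N^{-1/2}$.

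If $\alpha>\alpha_*$, choose $\beta\in(\alpha_*,\min\{\alpha,2\})$ for a grid and $\beta=2$ for $q=\infty$. This gives a profile with $M\lesssim N^{1/q}$, $\eta=\min\{1,\alpha-\beta\}$, and $\delta_0=1$.

In both cases $\eta$ is a constant, and Lemma 1 gives the stated bound. ∎
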